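# Convergence Rate of Multiple-Try Metropolis with Few Balancing Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multiple-Try Metropolis step draws $k$ trials and then $k-1$ *balancing trials*, whose only role is to keep the target invariant. We ask how many balancing trials are needed, and we find the exact trade-off. With $k$ trials and $m$ balancing trials, the largest factor by which an exact weight-based rule can multiply the spectral gap of Metropolis-Hastings is
$$C(k,m)=\min_{1\le j\le k-m}\binom kj\Big/\binom{k-1-m}{j-1}.$$
This factor is below $e(m+1)$ however large $k$ is. It equals $k$ if and only if $m\ge (k-1)/2$, so half of the customary balancing trials are necessary and sufficient for the full speed-up. An explicit new algorithm approaches the bound for every $k$ and $m$. The bound applies to any weight-based rule that is reversible for all targets under even one continuous state-dependent proposal. The same constant gives the minimax convergence rate on the hypercube among local samplers that may be adaptive and non-reversible.

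## 1 Introduction

### 1.1 Trials and balancing trials

Let $\pi$ be a target distribution known up to a constant, and let $p(x,\cdot)$ be a proposal. The Metropolis-Hastings (MH) algorithm examines one proposed state per iteration. The Multiple-Try Metropolis (MTM) method (Frenkel and Smit, 1996; Liu et al., 2000) examines $k$ trials $y_1,\dots,y_k\sim p(x,\cdot)$ and selects one of them, say $y$.

To correct for this selection, MTM also evaluates the target at $k-1$ points drawn from $p(y,\cdot)$. These are called reference points or, following Yang and Liu (2023), *balancing trials*. They take up almost half of the target evaluations, and the chain can never move to any of them.

### 1.2 Speed-up over Metropolis-Hastings

Yang and Liu (2023) found the exact convergence rate of the MTM independent sampler (MTM-IS) and showed that it is no faster than $k$ steps of MH. Bertholom et al. (2026) obtained exact rates for related independent samplers.

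For general proposals, the benchmark is Theorem 1 of Pozza and Zanella (2024). It states that, off the diagonal, every reversible kernel that selects among $k$ trials is at most $k$ times the MH kernel built from their average marginal law. The spectral gap therefore grows by a factor of at most $k$.

In the other direction, Chang et al. (2022) proved a $k$-fold improvement of mixing time bounds for model selection problems, using locally balanced weights. See also Gagnon et al. (2023) and Caprio et al. (2025). All of these results are expressed through the number of trials.

### 1.3 Doing without balancing trials

No balancing trials are needed when the proposal ignores the current state, or when the joint proposal treats the current state and the trials symmetrically (Tjelmeland, 2004). Yang and Liu (2023, Section 5.4) ask when balancing trials can be avoided and give a sufficient condition. For a random walk, Martino and Read (2013) avoid them by putting a product of proposal ratios into the acceptance probability. They observe that the resulting chain deteriorates as $k$ grows.

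### 1.4 The number of balancing trials

In this literature the number $m$ of balancing trials is either $0$ or $k-1$. We treat it as a resource of its own and ask how much speed $m$ balancing trials can buy. To our knowledge this question has not been considered. For $0\le m\le k-1$, the answer is
$$C(k,m)=\min_{1\le j\le k-m}\frac{\binom kj}{\binom{k-1-m}{j-1}}.\tag{1}$$

For the rules defined below, (1) replaces the factor $k$ of Pozza and Zanella (2024) and cannot be improved. It is strictly smaller than $k$ when $k>2m+1$, and it stays bounded as $k\to\infty$. On the other hand, $C(2m+1,m)=2m+1$, whereas standard MTM with $m$ balancing trials gains at most $m+1$.

The upper bounds come from writing one transition probability as a polynomial in two ways. Representing an algorithm by a polynomial is standard in query complexity (Nisan and Szegedy, 1994). Constraints on Bernstein coefficients are familiar from Bernoulli factories (Nacu and Peres, 2005). What we add is that detailed balance imposes the constraints of the forward move and of the reverse move on the same polynomial.

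Section 2 characterizes the exact rules. Section 3 proves the sharp bound, gives the algorithm that approaches it, and makes a comparison with thinned MH. Section 4 contains examples. Section 5 treats correlated, adaptive and non-reversible samplers on graphs, and Section 6 concludes.

## 2 Structure of Exact Multiple-Try Rules

### 2.1 Notations

The state space $\mathcal X$ is standard Borel. The proposal $p$ is reversible with respect to a $\sigma$-finite measure $\eta$, so that $Q(dx,dy)=\eta(dx)p(x,dy)$ is symmetric. This covers symmetric random walks, random walks on graphs, autoregressive Gaussian proposals and independent proposals. For other proposals, see Remark 2.

A *target* is a measurable weight function $w:\mathcal X\to[0,\infty)$ with $0<\int w\,d\eta<\infty$. We set $\pi\propto w\,\eta$, and chains run on $\{w>0\}$. For an independent proposal, $w$ is the usual importance weight. We write $\mu_x$ for the law of $w(Y)$ when $Y\sim p(x,\cdot)$.

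Put $\alpha(u,v)=\min\{1,v/u\}$. The MH kernel is
$$P(x,dy)=\alpha(w(x),w(y))\,p(x,dy)+R(x)\delta_x(dy),$$
where $R(x)=1-\int\alpha(w(x),a)\,\mu_x(da)$ is its rejection probability. The spectral gap of a reversible kernel $A$ is
$$\operatorname{Gap}(A)=\inf_f\frac{\iint[f(y)-f(x)]^2\,\pi(dx)A(x,dy)}{2\operatorname{var}_\pi(f)}.$$

On a finite space, the *exact convergence rate* of a $\pi$-invariant kernel is
$$r(A)=\limsup_{n\to\infty}\max_x\|A^n(x,\cdot)-\pi\|_{TV}^{1/n}.$$
It equals the second largest modulus among the eigenvalues of $A$, counted with multiplicity.

Throughout, $0\le m\le k-1$. For larger $m$ the best factor remains $k$. We use the conventions $0^0=1$ and $\binom ab=0$ for $b>a$.

### 2.2 Description of the algorithms

A *$(k,m)$-rule* consists of measurable selection probabilities $s_j(u,\mathbf a)\ge0$ with $\sum_{j=1}^k s_j\le1$, and acceptance probabilities $\rho_j(u,\mathbf a,\mathbf b)\in[0,1]$. Here $u>0$, $\mathbf a\in[0,\infty)^k$ and $\mathbf b\in[0,\infty)^m$. We require $s_j=0$ when $a_j=0$. Otherwise the functions are arbitrary.

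> **Algorithm 1** (a general $(k,m)$-rule; the current state is $x$)
>
> 1. Draw $y_1,\dots,y_k$ independently from $p(x,\cdot)$. Set $u=w(x)$ and $a_j=w(y_j)$.
> 2. Select $J=j$ with probability $s_j(u,\mathbf a)$. With the remaining probability, stay at $x$ and stop.
> 3. Draw $x_1^*,\dots,x_m^*$ independently from $p(y_J,\cdot)$. Set $b_i=w(x_i^*)$.
> 4. Move to $y_J$ with probability $\rho_J(u,\mathbf a,\mathbf b)$, and otherwise stay at $x$.

Auxiliary randomness shared by Steps 2 and 4 can be integrated out, so it adds no generality. Standard MTM with globally or locally balanced weights is a $(k,k-1)$-rule, and MTM-IS is a $(k,0)$-rule. A rule sees the weights of the sampled points but not their positions. Section 5 removes this restriction on graphs.

### 2.3 Transition distribution and the balance identity

For probability measures $\mu,\nu$ on $[0,\infty)$, define
$$G(u,v;\mu,\nu)=\sum_{j=1}^k\int s_j(u,\mathbf a)\rho_j(u,\mathbf a,\mathbf b)\,\delta_v(da_j)\prod_{i\ne j}\mu(da_i)\prod_{i=1}^m\nu(db_i).\tag{2}$$
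Summing over the selected index shows that Algorithm 1 has transition kernel
$$A(x,dy)=G(w(x),w(y);\mu_x,\mu_y)\,p(x,dy)+R_A(x)\delta_x(dy),\tag{3}$$
where $R_A(x)$ is the remaining mass.

Call a proposal *diffuse* if $\eta$ has no atoms and $p(x,dy)=p(x,y)\eta(dy)$ for a measurable density. Call it *state-dependent* if
$$Q\{(x,y):p(x,\cdot)\ne p(y,\cdot)\}>0.$$
A Gaussian random walk has both properties, in any dimension and with any step size.

**Theorem 1.** *For a $(k,m)$-rule, the following are equivalent.*

1. *The kernel $A$ is $\pi$-reversible for every proposal and every target.*
2. *The kernel $A$ leaves $\pi$ invariant for every proposal and every target on a finite space.*
3. *For some diffuse state-dependent proposal, $A$ is $\pi$-reversible for every target.*
4. *For all $u,v>0$ and all probability measures $\mu,\nu$ on $[0,\infty)$,*
$$u\,G(u,v;\mu,\nu)=v\,G(v,u;\nu,\mu).\tag{4}$$

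We call such a rule *exact*. The proof is in the Appendix.

**Remark 1 (a dichotomy).** If a proposal is not state-dependent, then $\mu_x=\mu_y$ for $Q$-almost every pair, and (4) is needed only for $\mu=\nu$. This is why MTM-IS works with $m=0$. By condition 3, any dependence on the state, however slight, forces (4) for all pairs $\mu,\nu$. This includes pairs that the given proposal can never produce.

## 3 Sharp Speed-up and Algorithmic Comparison

### 3.1 The constant

Put $C_m=(m+1)^{m+1}/m^m$, so that $C_m<e(m+1)$. The following facts are proved in the Appendix.

**Lemma 1.**

- *(a) The minimum in (1) is attained at $j=\lfloor k/(m+1)\rfloor$. Moreover, $C(k,m)=k$ if and only if $k\le2m+1$.*
- *(b) We have $m+1\le C(k,m)\le\min\{k,C_m\}$, and $C(k,m)\to C_m$ as $k\to\infty$.*
- *(c) We have $C(k,m)\le[2(k+m)+1]/3$, with equality if and only if $k=2m+1$.*

### 3.2 A rule with few balancing trials

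Say that a point $z$ *passes from* $x$ if an independent coin with success probability $\alpha(w(x),w(z))$ succeeds. Similar coins are used in recoil growth (Consta et al., 1999) and in delayed rejection (Tierney and Mira, 1999). The new ingredient is the dependence on the number $N$ of passing trials, through
$$\phi_N=\binom{k-1-m}{N-1}\Big/\binom kN,\qquad1\le N\le k.$$
Fix parameters $\varepsilon,c\ge0$ such that
$$\varepsilon N/k+c\,\phi_N\le1\qquad\text{for all }1\le N\le k.\tag{5}$$

> **Algorithm 2** (the current state is $x$)
>
> 1. Draw $k$ trials from $p(x,\cdot)$, and let $N$ be the number that pass from $x$. If $N=0$, stay at $x$ and stop.
> 2. Choose $y$ uniformly among the passing trials.
> 3. Move to $y$ with probability $\varepsilon N/k$, go to Step 4 with probability $c\,\phi_N$, and stay at $x$ with the remaining probability.
> 4. Draw $m$ balancing trials from $p(y,\cdot)$. Move to $y$ if none of them passes from $y$, and otherwise stay at $x$.

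**Proposition 2.** *Algorithm 2 is an exact $(k,m)$-rule. Off the diagonal,*
$$A(x,dy)=\big[\varepsilon+c\,R(x)^mR(y)^m\big]P(x,dy).\tag{6}$$
*Condition (5) holds for $c=(1-\varepsilon)C(k,m)$ with any $\varepsilon\in[0,1]$. If $2m\ge k$, it also holds for $(\varepsilon,c)=(1,k-1)$.*

*Proof.* Let $R_1=1-\int\alpha(u,a)\mu(da)$ and $R_2=1-\int\alpha(v,b)\nu(db)$. Suppose that a given trial has weight $v$ and passes. Then $N-1$ is binomial with parameters $k-1$ and $1-R_1$. The chain moves to that trial in Step 3 with probability $\varepsilon/k$. The trial reaches Step 4 with probability
$$\sum_{N=1}^k\binom{k-1}{N-1}(1-R_1)^{N-1}R_1^{k-N}\frac{c\,\phi_N}{N}
=\frac ck\sum_{N=1}^{k-m}\binom{k-1-m}{N-1}(1-R_1)^{N-1}R_1^{k-N}=\frac ckR_1^m.$$
It is then accepted with probability $R_2^m$. Summing over the $k$ trials gives
$$G(u,v;\mu,\nu)=\alpha(u,v)\,[\varepsilon+cR_1^mR_2^m].$$
This satisfies (4) and yields (6).

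The first choice of parameters satisfies (5) because $C(k,m)\phi_N\le1$. For the second, note that $(1-N/k)\binom kN=\binom{k-1}N$. Condition (5) then reads $k-1\le C(k-1,m-1)$, which holds for $2m\ge k$ by Lemma 1(a). ∎

With the second choice, the transition probabilities between distinct states are at least those of MH, for every target. They are nearly $k$ times as large where MH almost always rejects.

### 3.3 The sharp bound

**Lemma 2 (two expansions).** *Suppose that, for $t\in[0,1]$,*
$$g(t)=\sum_{i=0}^m\lambda_i\,t^i(1-t)^{m-i},\qquad t\,g(t)=\sum_{j=0}^k\beta_j\binom kj t^j(1-t)^{k-j},$$
*with all $\lambda_i\ge0$ and all $\beta_j\le1$. Then $g(0)\le C(k,m)$.*

*Proof.* Multiply the first expansion by $t\,[t+(1-t)]^{k-1-m}$. The polynomials $t^j(1-t)^{k-j}$ are linearly independent, so we may compare coefficients. For $1\le j\le k-m$, keeping only the term $i=0$ gives
$$\lambda_0\binom{k-1-m}{j-1}\le\beta_j\binom kj\le\binom kj.$$
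Finally, $\lambda_0=g(0)$. ∎

**Theorem 3.** *For every exact $(k,m)$-rule, every proposal and every target,*
$$A(x,B)\le C(k,m)\,P(x,B)\qquad\text{whenever }x\notin B.\tag{7}$$
*Moreover,*
$$\sup\frac{\operatorname{Gap}(A)}{\operatorname{Gap}(P)}=C(k,m),$$
*where the supremum is over exact $(k,m)$-rules and over proposals and targets with $\operatorname{Gap}(P)>0$. Algorithm 2 approaches the supremum on product targets on the hypercube.*

*Proof.* Write $C=C(k,m)$.

**Upper bound.** Fix $u,v>0$ and $\mu,\nu$. We give a trial of weight $v$ some competitors of the same weight, by setting
$$\mu^{(t)}=(1-t)\mu+t\delta_v,\qquad g(t)=G(u,v;\mu^{(t)},\nu).$$

First consider the reverse move. By (4),
$$g(t)=\frac vu\,G(v,u;\nu,\mu^{(t)}).$$
On the right, $\mu^{(t)}$ governs only the $m$ balancing trials. By (2), $g(t)$ is therefore the integral of a fixed non-negative function against $(\mu^{(t)})^{\otimes m}$. Expanding the product gives the first expansion of Lemma 2.

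Now consider the forward move. Mark each index $j\le k$ independently with probability $t$. Set $a_j=v$ for marked indices, draw the other $a_j$ independently from $\mu$, and draw $\mathbf b\sim\nu^{\otimes m}$. By (2),
$$t\,g(t)=\mathbb E\sum_{j\text{ marked}}s_j(u,\mathbf a)\rho_j(u,\mathbf a,\mathbf b).$$
The sum lies in $[0,1]$. Its conditional mean given the number of marks does not depend on $t$. Conditioning on that number gives the second expansion of Lemma 2.

Hence $G(u,v;\mu,\nu)=g(0)\le C$ for all arguments. Applying this bound to the right side of (4) also gives $G(u,v;\mu,\nu)\le Cv/u$. Thus
$$G(u,v;\mu,\nu)\le C\,\alpha(u,v).\tag{8}$$
Both sides vanish for $v=0$. Now (3) gives (7), and the definition of the gap gives $\operatorname{Gap}(A)\le C\operatorname{Gap}(P)$.

**Lower bound.** On $\{0,1\}^d$, let $p$ flip one uniformly chosen coordinate. For a vertex $\theta$ and $0<\tau<1$, let
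$$w_\theta(x)=\tau^{|x-\theta|},\tag{9}$$
where $|x-\theta|$ is the Hamming distance. Run Algorithm 2 with $0<\varepsilon\le1$ and $c=(1-\varepsilon)C$.

At distance $\ell$ from $\theta$, we have $R(x)=(1-\tau)(1-\ell/d)$. Let $\tau\to0$ in (6). The probability of moving away from $\theta$ tends to zero. For $\ell\ge1$, the probability of moving towards $\theta$ tends to
$$h_\ell=\frac\ell d\left[\varepsilon+c\Big(1-\frac\ell d\Big)^m\Big(1-\frac{\ell-1}d\Big)^m\right].$$

When states are ordered by their distance to $\theta$, the limiting matrix is triangular. It has the simple eigenvalue $1$, and its other eigenvalues are the numbers $1-h_\ell\in[0,1)$. By continuity of eigenvalues,
$$\lim_{\tau\to0}\operatorname{Gap}(A)=\lim_{\tau\to0}[1-r(A)]=\min_{1\le\ell\le d}h_\ell.\tag{10}$$
The case $\varepsilon=1$ is MH, for which this limit is $1/d$.

Now let $d\to\infty$. If $\ell\ge C/\varepsilon$, then $d\,h_\ell\ge C\ge\varepsilon+c$. For each fixed $\ell$, we have $d\,h_\ell\to\ell(\varepsilon+c)$. Therefore
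$$\lim_{d\to\infty}d\min_\ell h_\ell=\varepsilon+(1-\varepsilon)C.\tag{11}$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 2 (general proposals).** Suppose that an exact rule is unchanged when all weights are multiplied by a constant, as standard MTM and Algorithm 2 are. It can then be used with any proposal, including a Langevin proposal. Let $H(x,y)=\pi(y)p(y,x)/[\pi(x)p(x,y)]$ be the Hastings ratio, and run the rule with
$$u=1,\qquad a_j=H(x,y_j),\qquad b_i=H(x,y_J)H(y_J,x_i^*).$$
Identity (4) gives reversibility, and (8) again gives (7).

### 3.4 Comparison with thinned Metropolis-Hastings

Suppose that each iteration has a budget of $n=k+m$ target evaluations. Standard MTM takes $k=m+1$ and gains at most $(n+1)/2$. The largest attainable gain comes instead from spending about two thirds of the budget on trials.

**Corollary 4.** *Let $n=k+m$ and $\gamma=\operatorname{Gap}(P)$. Every exact $(k,m)$-rule satisfies*
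$$\operatorname{Gap}(A)\le\frac{2n+1}3\,\gamma.$$
*This factor can be approached if and only if $k=2m+1$. If $\gamma\le2/(3n)$, then*
$$1-\operatorname{Gap}(A)\ge(1-\gamma)^n.$$

*Proof.* The first two claims follow from Theorem 3 and Lemma 1(c). For the last,
$$(1-\gamma)^n\le1-n\gamma+\binom n2\gamma^2\le1-\frac{2n+1}3\gamma.\qquad∎$$

When $P$ is a positive operator, $(1-\gamma)^n$ is the $L^2$ convergence rate of the $n$-fold thinned MH chain. Its gap is asymptotic to $n\gamma$ as $\gamma\to0$. In that limit, exact multiple-try rules recover at most a fraction $(2n+1)/(3n)$ of the gap of thinned MH, and this fraction is sharp.

## 4 Illustrations

### 4.1 Small numbers of trials

Table 1 shows how quickly the benefit of additional trials runs out when $m$ is fixed.

**Table 1.** Values of $C(k,m)$.

| | $k=3$ | $k=5$ | $k=10$ | $k=20$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $m=1$ | 3 | 3.33 | 3.60 | 3.80 | 4 |
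| $m=2$ | 3 | 5 | 5.71 | 6.26 | 6.75 |
| $m=4$ | 3 | 5 | 9 | 10.65 | 12.21 |
| $m=9$ | 3 | 5 | 10 | 19 | 25.81 |

**Example 1.** For $k=3$, $m=1$ and $(\varepsilon,c)=(0,3)$, Algorithm 2 is very simple. Draw three trials. If one or two of them pass, choose a passing trial at random. Draw a single balancing trial from it, and move if that trial fails. Off the diagonal the kernel is $3R(x)R(y)P(x,dy)$, so four evaluations allow a threefold gain. Standard MTM needs five.

### 4.2 Gaussian random walks

Let $p(x,\cdot)=\mathcal N(x,\sigma^2I_d)$ and $C=C(k,m)$.

**Example 2.** Let $\pi$ be uniform on a ball $B$, small enough that $p(x,B)\le\delta$ for all $x$. Then $\operatorname{Gap}(P)>0$ and $R\ge1-\delta$. By (6), Algorithm 2 with $(\varepsilon,c)=(0,C)$ satisfies
$$\operatorname{Gap}(A)\ge(1-\delta)^{2m}\,C\operatorname{Gap}(P).$$
Thus the constant in Theorem 3 is also sharp for each fixed Gaussian random walk.

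**Example 3.** Let $\pi=\mathcal N(0,I_d)$ with $d\ge2$. Pozza and Zanella (2024, Theorem 3) bound the gap by $O((\log k+\log d)^2/d)$. Following their argument, but using (7), we can remove $k$ from this bound.

The MH acceptance probability is continuous in $x$ and equals $(1+\sigma^2)^{-d/2}$ at the origin. Testing with indicators of small balls therefore gives
$$\operatorname{Gap}(A)\le C(1+\sigma^2)^{-d/2}.$$
Next, let $\sigma Z$ be the increment of the first coordinate in one step. By (7),
$$\mathbb Ee^{Z^2/4}\le1+C(\sqrt2-1)\le\sqrt2\,C.$$
Jensen's inequality and the test function $f(x)=x_1$ give $\operatorname{Gap}(A)\le\sigma^2\log(2C^2)$.

Use the first bound when $\sigma^2\ge(Cd)^{2/d}-1$ and the second otherwise. For $\log(Cd)\le d/2$, this yields
$$\sup_{\sigma>0}\operatorname{Gap}(A)\le\frac{4\log(2C^2)\log(Cd)}d.$$
Since $C<e(m+1)$, the gain is controlled by logarithms of $m$ and $d$, whatever the number of trials.

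## 5 Variants: Correlated, Adaptive and Non-reversible Samplers

### 5.1 A general framework on graphs

One might hope to beat $C(k,m)$ by correlating the trials, by using their positions, or by giving up reversibility. We examine these possibilities on a finite simple graph, with $\pi\propto w$ and $w>0$.

A *$(k,m)$-sampler* is any randomized procedure of the following kind. It is given the current state $x$ and the value $w(x)$. It evaluates $w$ at further points, each chosen in the light of the earlier answers. At most $k$ of these points are neighbours of $x$, and at most $m$ are not. It then stays at $x$ or moves to a neighbour that it has evaluated.

The sampler knows the graph and may be tuned to a family of targets. We require only that its kernel $A_w$ leave $\pi$ invariant for every $w>0$. Write $w^{y,v}$ for the target obtained from $w$ by changing its value at $y$ to $v$.

**Theorem 5.** *Fix a $(k,m)$-sampler, a target $w$ and a vertex $x$. Let $I$ be a set of pairwise non-adjacent neighbours of $x$, and let $v_y>0$ for $y\in I$. Put*
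$$F=\sum_{y\in I}\frac{v_y}{w(x)}\,A_{w^{y,v_y}}(y,x),\qquad\delta=\sum_{z\sim x}\frac{w(z)}{w(x)}.$$
*Then*
$$F\le\min\{C_m,\ (1+\kappa_k\delta)\,C(k,m)\},$$
*where $\kappa_k<\infty$ depends only on $k$. If the sampler is reversible for every target, then $F\le C(k,m)$.*

The proof is in the Appendix.

For a reversible sampler on a triangle-free graph, Theorem 5 gives an analogue of (7) for every target. In this case $F=\sum_{y\in I}A_{w^{y,v_y}}(x,y)$, and $I$ may be the whole neighbourhood of $x$. Hence
$$q(x,y)=C(k,m)^{-1}\sup_{v>0}A_{w^{y,v}}(x,y),\qquad y\sim x,$$
has row sums at most one. It is a single-try proposal in which the probability of proposing $y$ does not depend on $w(y)$. By reversibility,
$$A_w(x,y)\le C(k,m)\min\Big\{q(x,y),\frac{w(y)}{w(x)}q(y,x)\Big\}.$$
The minimum on the right is the MH kernel with proposal $q$.

### 5.2 The minimax rate on the hypercube

The targets (9) with small $\tau$ are the simplest concentrated unimodal posteriors of the kind studied by Chang et al. (2022). The mode $\theta$ plays the role of the unknown true model.

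Call a sampler *local* if it evaluates $w$ only within distance two of the current state. It may then draw balancing trials around any of its trials, before or after selecting one. Define
$$r^*(d,\tau)=\inf\max_{\theta\in\{0,1\}^d}r(A_{w_\theta}),$$
where the infimum is over all local $(k,m)$-samplers on the hypercube, reversible or not. The sampler may depend on $d$ and $\tau$.

**Theorem 6.** *For every $d$,*
$$\liminf_{\tau\to0}r^*(d,\tau)\ge1-\frac{C(k,m)}d.$$
*Conversely, for fixed $k$ and $m$,*
$$\limsup_{\tau\to0}r^*(d,\tau)\le1-\frac{C(k,m)-o(1)}d\qquad\text{as }d\to\infty.$$

The proof is in the Appendix. The corresponding rate of MH is $1-1/d$. Thus no use of correlation, adaptivity or non-reversibility improves on Algorithm 2 to first order in this model.

**Remark 3 (random numbers of balancing trials).** Suppose that there is no cap on the number of evaluations at non-neighbours. Let $\bar m$ be their mean number over the moves $y\to x$ counted in $F$, weighted as in $F$. Then $F\le e(\bar m+1)$, as shown at the end of the proof of Theorem 5. Early rejection can save work on moves that fail, but the successful moves counted in $F$ must pay for the gain.

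## 6 Concluding Remarks

The largest speed-up of an exact multiple-try rule is $C(k,m)$, which lies between $m+1$ and $e(m+1)$ for all $k\ge m+1$. Its order is therefore set by the number of balancing trials. The factor $k$ can be approached exactly when at least half of the customary $k-1$ balancing trials are kept.

These statements concern the best gain over all targets. Algorithm 2 approaches it where the MH acceptance probability is small compared with $1/m$. We do not claim that it beats standard MTM when acceptance is high.

Two classes of algorithms are not covered. On continuous spaces, a rule that uses positions can exploit the overlap of $p(x,\cdot)$ and $p(y,\cdot)$, as in Martino and Read (2013). Samplers on an enlarged state space can carry trials from one iteration to the next, as in the multiple-try importance tempering of Li et al. (2023). We have not determined the trade-off for these classes.

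## Appendix A: Detailed Proofs

### Proof of Theorem 1

Condition 4 implies condition 1 by (3) and the symmetry of $Q$. Condition 1 clearly implies conditions 2 and 3. It remains to derive (4) from each of those two conditions. Fix $u,v>0$ and put
$$D(\mu,\nu)=u\,G(u,v;\mu,\nu)-v\,G(v,u;\nu,\mu).$$

**Step 1: it suffices to treat finitely supported measures.** After adding dummy variables and symmetrizing in (2), we can write
$$D(\mu,\nu)=\int\Delta(\mathbf a,\mathbf b)\,\mu^{\otimes k}(d\mathbf a)\,\nu^{\otimes k}(d\mathbf b).$$
Here $\Delta$ is bounded and is symmetric within each group of $k$ variables.

Suppose that $D$ vanishes on finitely supported probability measures. Fix $\mathbf a,\mathbf b$ and substitute $\mu=\sum_it_i\delta_{a_i}$ and $\nu=\sum_it_i'\delta_{b_i}$ into the integral. By homogeneity, the resulting polynomial vanishes for all positive $t_i,t_i'$. Its coefficient of $t_1\cdots t_k\,t_1'\cdots t_k'$ is $(k!)^2\Delta(\mathbf a,\mathbf b)$. Hence $\Delta\equiv0$, which gives (4).

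**Step 2: condition 2 implies (4).** Let $\mu,\nu$ be finitely supported, and let $0<\epsilon<1$. Build a tree with two adjacent vertices $x,y$ of weights $u,v$. Attach to $x$ a leaf of weight $a$ for each atom $a$ of $\mu$. Attach to $y$ a leaf of weight $b$ for each atom $b$ of $\nu$.

Let $Q$ give mass $\epsilon$ to each orientation of the central edge. Give each orientation of a leaf edge the mass $(1-\epsilon)\mu\{a\}$ or $(1-\epsilon)\nu\{b\}$, respectively. This defines $\eta$ and $p$, with
$$\mu_x=(1-\epsilon)\mu+\epsilon\delta_v,\qquad\mu_y=(1-\epsilon)\nu+\epsilon\delta_u.$$
The central edge is the only connection between the two halves of the tree. Invariance therefore forces the stationary flows across it to be equal, that is, $D(\mu_x,\mu_y)=0$. Letting $\epsilon\to0$ gives $D(\mu,\nu)=0$.

**Step 3: oscillating targets.** Now assume condition 3. The $\sigma$-field is generated by a countable algebra. Hence there is a measurable set $B$ for which
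$$\Omega=\{(x,y):p(x,B)\ne p(y,B)\}$$
has $Q(\Omega)>0$.

Fix a finite set $V\subset[0,\infty)$ containing $0,u,v$. Let $\xi,\zeta$ be probability vectors on $V$ with positive rational entries, and put
$$\vartheta_a=\xi_a\mathbf 1_B+\zeta_a\mathbf 1_{B^c},\qquad a\in V.$$

Choose integrable simple functions $f_1,f_2,\dots$ that are dense in $L^1(\eta)$. The set $\bigcup_{i\le n}\{f_i\ne0\}$ has finite measure. Partition it into finitely many cells on which $f_1,\dots,f_n$ and $\mathbf 1_B$ are constant. Since $\eta$ has no atoms, each cell can be split into pieces of relative measures $\vartheta_a$, $a\in V$. Let $w_n=a$ on the piece indexed by $a$, and let $w_n=0$ outside the cells. For large $n$, $w_n$ is a target.

By construction, $\int f_i\mathbf 1\{w_n=a\}\,d\eta=\int f_i\vartheta_a\,d\eta$ for $i\le n$. By density,
$$\int f\,\mathbf 1\{w_n=a\}\,d\eta\longrightarrow\int f\vartheta_a\,d\eta\qquad\text{for all }f\in L^1(\eta).\tag{12}$$
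Products $f(x)f'(y)$ span a dense subspace of $L^1(\eta\otimes\eta)$. Thus, for every $\Phi\in L^1(\eta\otimes\eta)$,
$$\iint\Phi(x,y)\,\mathbf 1\{w_n(x)=u,\,w_n(y)=v\}\,d\eta\,d\eta\longrightarrow\iint\Phi(x,y)\,\vartheta_u(x)\vartheta_v(y)\,d\eta\,d\eta.\tag{13}$$

Let $\mu_x^n$ be the law of $w_n(Y)$ for $Y\sim p(x,\cdot)$. Taking $f=p(x,\cdot)$ in (12) gives, for every $x$,
$$\mu_x^n\longrightarrow\bar\mu_x:=p(x,B)\,\xi+[1-p(x,B)]\,\zeta.$$
Choose a strictly positive $h\in L^1(\eta)$ and set
$$\Phi_n(x,y)=h(x)p(x,y)|D(\mu_x^n,\mu_y^n)|,\qquad\Phi(x,y)=h(x)p(x,y)|D(\bar\mu_x,\bar\mu_y)|.$$
On probability vectors on $V$, the function $D$ is a bounded polynomial. Dominated convergence gives $\Phi_n\to\Phi$ in $L^1(\eta\otimes\eta)$.

Reversibility for the target $w_n$ and (3) imply that $\Phi_n=0$ almost everywhere on $\{w_n(x)=u,\,w_n(y)=v\}$. The right side of (13) is therefore zero. Since $\vartheta_u,\vartheta_v>0$, we obtain
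$$D(\bar\mu_x,\bar\mu_y)=0\qquad\text{for }Q\text{-almost every }(x,y).\tag{14}$$

**Step 4: polynomial continuation.** There are only countably many rational pairs $(\xi,\zeta)$. We can therefore choose one $(x,y)\in\Omega$ at which (14) holds for all of them.

Let $L$ be the affine space of vectors in $\mathbb R^V$ whose entries sum to one. Because $p(x,B)\ne p(y,B)$, the map $(\xi,\zeta)\mapsto(\bar\mu_x,\bar\mu_y)$ is an affine bijection of $L\times L$. The polynomial $D$ thus vanishes on a dense subset of a non-empty open subset of $L\times L$, and hence on all of $L\times L$. Since $V$ was arbitrary, Step 1 completes the proof. ∎

### Proof of Lemma 1

Denote the $j$-th ratio in (1) by $T_j$. Direct calculation gives
$$T_j=\frac kj\cdot\frac{\binom{k-1}m}{\binom{k-j}m},\qquad\frac{T_{j+1}}{T_j}=\frac{j(k-j)}{(j+1)(k-m-j)}\quad(j<k-m).$$

(a) The second ratio is less than one exactly when $j(m+1)<k-m$. The minimum is therefore attained at
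$$j^*=\Big\lceil\frac{k-m}{m+1}\Big\rceil=\Big\lfloor\frac k{m+1}\Big\rfloor.$$
It equals $T_1=k$ exactly when $k\le2m+1$.

(b) We have $k=T_1\ge T_{j^*}\ge k/j^*\ge m+1$. Next, multiply the inequality $C(k,m)\binom{k-1-m}{j-1}\le\binom kj$ by $t^j(1-t)^{k-j}$ and sum over $1\le j\le k-m$. This gives $C(k,m)\,t(1-t)^m\le1$, and $t=1/(m+1)$ gives $C(k,m)\le C_m$. Finally, $j^*/k\to1/(m+1)$ as $k\to\infty$, so the formula for $T_j$ gives $T_{j^*}\to C_m$.

(c) If $k\le2m+1$, then $C(k,m)=k$ and the claim is immediate. Otherwise put $l=k-1-m>m$. Then $C(k,m)\le T_2=k(k-1)/(2l)$, and
$$2l(2k+2m+1)-3k(k-1)=(l-m)(l+3m+3)>0.$$
The inequality in (c) is therefore strict in this case. ∎

### Proof of Theorem 5

For $S\subseteq I$, let $w^S$ equal $v_y$ at each $y\in S$ and agree with $w$ elsewhere. Let $S$ contain each point of $I$ independently with probability $t$. Define
$$g(t)=\sum_{y\in I}\frac{v_y}{w(x)}\,\mathbb E\,A_{w^{S\cup\{y\}}}(y,x),\qquad f(t)=\mathbb E\,A_{w^S}(x,S).$$
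Then $g(0)=F$, and
$$t\,g(t)=\frac1{w(x)}\,\mathbb E\sum_{y\in S}w^S(y)A_{w^S}(y,x).\tag{15}$$

**Step 1: the two expansions.** Start the sampler at $y\in I$, with target $w^{S\cup\{y\}}$. The other points of $I$ are not neighbours of $y$, so at most $m$ of them are evaluated. Decide whether such a point belongs to $S$ only when it is first evaluated. The run is then a function of the sampler's own randomness and of $m$ independent Bernoulli$(t)$ coins, some of which may be unused. It follows that
$$g(t)=\sum_{i=0}^m\lambda_it^i(1-t)^{m-i},\qquad\lambda_i\ge0,\quad\lambda_0=F.$$

Started at $x$, the sampler evaluates at most $k$ points of $I$, and it moves only to an evaluated point. The event that it moves into $S$ is therefore determined by its own randomness and $k$ coins. Hence
$$f(t)=\sum_{j=0}^k\beta_j\binom kjt^j(1-t)^{k-j},\qquad0\le\beta_j\le1.$$

**Step 2: reversible samplers.** By detailed balance, (15) equals $f(t)$. Lemma 2 gives $F\le C(k,m)$.

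**Step 3: general samplers.** Call $w^S(z)A_{w^S}(z,z')$ the flow from $z$ to $z'$. By invariance, the total flow into any vertex from other vertices is at most its weight. Thus (15) is at most one, so
$$F\,t(1-t)^m\le t\,g(t)\le1.$$
Taking $t=1/(m+1)$ gives $F\le C_m$.

Invariance also says that the flow into $x$ from its neighbours equals the flow from $x$ to its neighbours. The neighbours outside $S$ have total weight at most $\delta w(x)$. Their contribution to each of these two flows therefore lies in $[0,\delta w(x)]$. Taking expectations gives
$$|t\,g(t)-f(t)|\le\delta\qquad(0\le t\le1).$$

Both polynomials have degree at most $k$, and all norms on the space of such polynomials are equivalent. The coefficients of $t\,g(t)$ in the basis $\binom kjt^j(1-t)^{k-j}$ are therefore at most $1+\kappa_k\delta$, where $\kappa_k$ depends only on $k$. Applying Lemma 2 to $g/(1+\kappa_k\delta)$ gives the remaining bound.

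**Step 4: the claim of Remark 3.** Consider a run from $y$ under $w^{y,v_y}$ that evaluates $M$ non-neighbours. With probability at least $(1-t)^M$, none of them lies in $S$, and the run is then unchanged under $w^{S\cup\{y\}}$. Jensen's inequality gives $g(t)\ge F(1-t)^{\bar m}$. We still have $t\,g(t)\le1$, and $t=1/(\bar m+1)$ gives $F\le e(\bar m+1)$. ∎

### Proof of Theorem 6

Algorithm 2 is a local $(k,m)$-sampler whose rate does not depend on $\theta$. The second claim follows from (10) and (11), with $\varepsilon$ arbitrarily small.

For the first claim, fix a local sampler. Write $A_\theta=A_{w_\theta}$ and $C'=(1+\kappa_kd\tau)\,C(k,m)$.

Fix a vertex $x$. Let $w=\tau$ on vertices with the same parity as $x$, and let $w=\tau^2$ on the others. For each neighbour $\theta$ of $x$, the targets $w^{\theta,1}$ and $w_\theta$ agree within distance two of $\theta$. By locality,
$$A_{w^{\theta,1}}(\theta,x)=A_\theta(\theta,x).$$
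The neighbours of $x$ are pairwise non-adjacent, and $\delta=d\tau$. Theorem 5 therefore gives
$$\sum_{\theta\sim x}A_\theta(\theta,x)\le C'\tau.$$

Summing over $x$ shows that some $\theta$ satisfies $\sum_{x\sim\theta}A_\theta(\theta,x)\le C'\tau$. For this $\theta$, invariance gives
$$\tau\sum_{x\sim\theta}A_\theta(x,\theta)=\sum_{x\sim\theta}A_\theta(\theta,x)\le C'\tau.$$
Hence some neighbour $x_0$ of $\theta$ has $A_\theta(x_0,\theta)\le C'/d$.

Invariance also gives $A_\theta(z,z')\le w_\theta(z')/w_\theta(z)=\tau$ whenever $z'$ is a neighbour of $z$ that is farther from $\theta$. Let $\tilde A$ be obtained from $A_\theta$ by moving all such probabilities to the diagonal. Each entry changes by at most $d\tau$.

The stochastic matrix $\tilde A$ is triangular when states are ordered by distance to $\theta$. Two of its diagonal entries are $\tilde A(\theta,\theta)=1$ and $\tilde A(x_0,x_0)\ge1-C'/d$. Its second largest eigenvalue modulus is therefore at least $1-C'/d$.

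For fixed $d$, this modulus is a uniformly continuous function on the compact set of stochastic matrices. Consequently,
$$r(A_\theta)\ge1-C'/d-o(1)\qquad\text{as }\tau\to0,$$
uniformly over samplers. Since $C'\to C(k,m)$, the claim follows. ∎
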